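# A Busy-Period Proof of Delay Bounds for Data Retrieving in Storage Clouds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Zheng, Koksal, Kim and Shroff stated seven guarantees for scheduling parallel downloads of MDS-coded files with i.i.d. chunk downloading times. Each says that, under arbitrary arrivals, a simple policy has optimal average delay or is within a constant of it. We give short, self-contained proofs of six of them and show that the other one is false. Five cover exponential times, with or without preemption, and New-Longer-than-Used times without preemption. They follow from one lemma about a single busy period of a scalar process, which replaces the earlier inductions on pairs of sorted state vectors. The guarantee for New-Shorter-than-Used times, without preemption and with at least as many replicas as threads, needs only a one-step recursion. The false guarantee concerns New-Longer-than-Used times with preemption: the gap is unbounded even for one thread and two requests. We recover it against policies that never resume an interrupted download.

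## I. Introduction

A storage cloud that encodes a file with an $(n,k)$ maximum distance separable (MDS) code can rebuild it from any $k$ of its $n$ chunks. Since downloading times are random, a reader may start more than $k$ downloads and keep the first $k$ to complete. This speeds up one request but occupies threads that others could use. A scheduler must therefore choose both which request to serve and how much redundancy to give it.

The main result of Sun et al. [1] is the set of seven guarantees in Table I. Its proof uses eighteen lemmas, several auxiliary policies and four *state evolution* inductions. Each induction maintains a family of inequalities between the sorted state vectors of two systems. Later treatments [2], [3] also rest on such inequalities.

Our proof does not track the competitor's state vector. Fix any competing policy, and let $F$ be the first $z$ requests that it finishes. When $f$ members of $F$ have arrived, consider what it would cost the proposed policy to finish its own $f$ cheapest requests. Above a fixed threshold, this one number behaves like the backlog of a queue fed only by $F$. The competitor has cleared $F$ by its $z$th departure, so the backlog must be small at that time. It then remains to wait for at most $L$ downloads, where $L$ is the number of threads.

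| Theorem in [1] | Codes | Preemption | Downloading time | Policy | Gap stated in [1] | This paper |
|---|---|---|---|---|---|---|
| 1 | $d\ge L$ | yes | exponential | SERPT-R | $0$ | same (Theorem 1) |
| 2 | any | yes | exponential | SERPT-R | $\Delta$ | same (Theorem 1) |
| 3 | $d\ge L$ | no | exponential | SEDPT-R | $1/\mu$ | same (Theorem 2) |
| 4 | any | no | exponential | SEDPT-R | $1/\mu+\Delta$ | same (Theorem 2) |
| 5 | any | no | NLU | SEDPT-NR | $M_L+M_{L-1}$ | $M_L$ (Theorem 3) |
| 6 | any | yes | NLU | SEDPT-WCR | $M_L+M_{L-1}$ | **false**; $M_L$ against non-resuming policies (Theorem 4) |
| 7 | $k_i=1$, $d\ge L$ | no | NSU | SEDPT-R | $0$ | same (Theorem 5) |

*Table I. Here $d$ is the minimum code distance, $1/\mu$ is the mean downloading time, $\Delta=\frac1\mu\sum_{l=d}^{L-1}\frac1l$, and $M_L$ is the expected maximum of $L$ independent downloading times. Section III-B gives the convention for infinitely many requests.*

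The results are as follows.

- For exponential times, we obtain all four guarantees with their original constants. This includes a complete proof of [1, Theorem 4], which is only outlined there.
- For New-Longer-than-Used (NLU) times, the same lemma gives the non-preemptive guarantee. The preemptive guarantee cannot be proved as stated, so we give a counterexample and a restricted version.
- For New-Shorter-than-Used (NSU) times, we include a short proof of non-preemptive optimality when $k_i=1$ and $d\ge L$.

No lemma of [1]–[3] is used.

## II. Related Work

Schrage [4] proved that Shortest Remaining Processing Time first is optimal on one server. Smith [5] gave a proof by partial sums of sorted remaining sizes, which is the origin of the state evolution argument in [1]. For storage clouds, Chen et al. [6] treated exponential times with a single code of high redundancy. The benefit of full replication under NSU times was studied in [7], [8]. Our NSU proof is a condensed form of the one in [1], and we claim no new idea there.

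The closest later work is by Sun, Koksal and Shroff [2], [3], on batch jobs with and without task replication. Their method has three steps: an ordering of sorted state vectors, a derivation of that ordering from a "weak work-efficiency" relation, and a coupling. We borrow two ideas from them for the NLU case. One is to couple a new download of the competitor with the residual download on the same thread. The other is to compare the times at which requests have fully entered service with the competitor's departure times. The improvement from two maxima to one in Theorem 3 comes from these ideas. Condition (B) below is a counting form of their work-efficiency relation.

Our contribution is to replace the vector ordering and its induction by Lemma 1, and to cover all three SEDPT policies by one cost function. The policies are those of [1], and the use of sorted sums goes back to [5]. Summing over the last busy period is the classical treatment of Lindley's recursion [9]. That work released and finished within an interval must fit into it is also classical [10]. Related covering constraints appear in recent flow-time analyses [11].

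## III. System Model

### A. Data Storage and Retrieval

Requests arrive at deterministic times $0=a_1\le a_2\le\cdots$. Request $i$ asks for a file stored with an $(n_i,k_i)$ MDS code. It departs once $k_i$ of its chunks have been downloaded, and its other downloads are then *terminated*. Put $d=\min_i(n_i-k_i+1)$. Chunk downloading times are independent copies of a variable $X\ge0$ with mean $1/\mu$ and tail $G(x)=\mathbb P(X>x)$.

For a request that has arrived, let $\alpha_i$ be the number of chunks it still needs and $\delta_i$ the number of threads serving it. **Departed requests stay on the list, with $\alpha_i=\delta_i=0$.** An unfinished request has at least $\alpha_i+d-1$ chunks that are not yet downloaded.

### B. Redundant and Parallel Thread Scheduling

Each of the $L$ threads serves at most one chunk at a time, and different threads serve different chunks. An *online* policy may use the observed past and independent randomization, but does not know the durations of unfinished downloads. Our proofs allow the competing policy to know future arrivals as well. Only finitely many events occur in a bounded time interval.

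Let $T_{z,\pi}$ be the time of the $z$th departure under policy $\pi$. With $N$ requests, the average flow time is

$$\overline D_\pi=\frac1N\sum_{z=1}^N\big(\mathbb E\,T_{z,\pi}-a_z\big).\tag{1}$$

**Definition 1.** A policy $P$ is *within $g$* of a class of policies if, for all request parameters, all $\pi$ in the class and all $z$,

$$\mathbb E\,T_{z,P}\le \mathbb E\,T_{z,\pi}+g.\tag{2}$$

Summing (2) gives $\overline D_P\le\overline D_{\rm opt}+g$, where $\overline D_{\rm opt}$ is the infimum over the class. This is the form of the bounds in [1]. In proving (2), we may assume that $T_{z,\pi}<\infty$ almost surely.

As in [1], infinitely many requests are handled by a $\limsup$ in $N$. It may be taken in (1) either over the systems fed by the first $N$ requests or within one infinite run, and (2) covers both. Averaging in order of *arrival* within one infinite run is a different criterion, under which even [1, Theorem 1] would fail (Appendix F).

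### C. Service Preemption

A *preemptive* policy may interrupt a download and later continue it from the same point. A *non-preemptive* policy stops a download only when it completes or its request departs. These are the two classes of [1]. We also call a policy *non-resuming* if it may interrupt downloads, but every download it starts takes a fresh independent time. Every non-preemptive policy is non-resuming.

Events at the same instant are processed one at a time: completions and their terminations first, then arrivals, then preemptions and assignments. A value at $t$ is taken after these steps, and a value at $t-$ before them. Ties in priority are broken arbitrarily.

## IV. Exponential Chunk Downloading Time

We begin with the key lemma. It is deterministic and will be used again in Section V.

**Lemma 1.** *Fix runs of two policies $P$ and $\pi$ on the same requests, and let $m(t)$ be the number of chunks that $P$ completes at the instant $t$. Let $c\ge0$. Let $H_z(t)$ be right-continuous step functions, each defined once $z$ requests have arrived, with $H_0(0-)=0$. Suppose that:*

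**(A)** *For all $t$ and $z$ with $H_z(t-)$ defined, and every possibly empty set $J$ of requests arriving at $t$, if $H_{z+|J|}(t)>c$ then*
$$H_{z+|J|}(t)\le H_z(t-)+\sum_{i\in J}k_i-m(t).$$

**(B)** *If $\max_zH_z>c$ throughout $[s,t]$, then $P$ completes at least as many chunks in $[s,t]$ as $\pi$ both starts and completes in $[s,t]$.*

*Then $H_z(T_{z,\pi})\le c$ whenever $T_{z,\pi}$ is finite.*

*Proof.* Put $T=T_{z,\pi}$, and let $F$ be the first $z$ requests to depart under $\pi$. Let $f(t)$ count the members of $F$ that have arrived by time $t$, and put $W(t)=H_{f(t)}(t)$. Thus $W(T)=H_z(T)$.

Suppose that $W(T)>c$. Let $s$ be the earliest time such that $W>c$ throughout $[s,T]$. Then $W(s-)\le c$, and summing (A) over $[s,T]$ gives

$$W(T)\le c+\sum_{i\in F:\ a_i\ge s}k_i-\sum_{s\le t\le T}m(t).$$

Every request in the first sum arrives and departs within $[s,T]$ under $\pi$. By (B), the second sum is at least the first. Hence $W(T)\le c$, a contradiction. ∎

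For the rest of this section, $X$ is exponential. Give the threads independent Poisson clocks of rate $\mu$, shared by $P$ and $\pi$. When a clock rings, the download on that thread, if any, completes in each system. By memorylessness, both runs have their correct laws, with or without preemption. Almost surely, the rings are distinct and avoid the arrival times. Also, $T_{z,\pi}$ is a stopping time, so the clocks start afresh after it.

If $P$ keeps all threads busy on $[s,t]$, it uses every ring in $(s,t]$. Therefore **(B) holds whenever $\max_zH_z>c$ forces all threads of $P$ to be busy.**

### A. General Storage Redundancy, Preemption is Allowed

The Shortest Expected Remaining Processing Time policy with Redundant assignment (**SERPT-R**) is as follows.

*At all times, hand out the threads to unfinished requests in increasing order of $\alpha_i$. Each request takes one thread for each of its undownloaded chunks, until the threads run out.*

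**Theorem 1.** *If the downloading times are i.i.d. exponential, then SERPT-R is within $\Delta=\frac1\mu\sum_{l=d}^{L-1}\frac1l$ of the preemptive online policies. In particular, it is delay-optimal when $d\ge L$.*

*Proof.* We apply Lemma 1 to the sum of the $z$ smallest $\alpha_i$. See Appendix A. ∎

### B. General Storage Redundancy, Preemption is Not Allowed

The three Shortest Expected Differential Processing Time (SEDPT) policies of [1] share one rule. A request is *open* on arrival and later becomes permanently *closed*. A closed request always has $\alpha_i\le\delta_i$.

*Whenever a thread is free and some request is open, the thread starts a new chunk of an open request with the least $\alpha_i-\delta_i$.*

The policy **SEDPT-R** is non-preemptive. It closes a request when that request departs or all its $n_i$ chunks have been started.

For any SEDPT policy, define

$$H_z=\min_{|S|=z}\Big(\sum_{i\in S}\alpha_i+\sum_{i\notin S}\delta_i\Big),\tag{3}$$

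where only requests that have arrived are considered. The cost of $S$ counts the chunks that $S$ needs and the threads that are occupied elsewhere. Equivalently,

$$H_z=\text{(sum of the $z$ smallest $\alpha_i-\delta_i$)}+\text{(number of busy threads)}.\tag{4}$$

**Lemma 2.** *Under an SEDPT policy, for any downloading times:*

1. *A completion lowers $H_z$ by one. An arrival, termination or preemption does not raise it.*
2. *An assignment made while fewer than $z$ requests are closed does not raise $H_z$.*
3. *If $H_z(t)>L$, then fewer than $z$ requests are closed at $t$, so all threads are busy.*

*Moreover, (A) holds with $c=L$.*

*Proof.* A completion lowers both $\alpha_i$ and $\delta_i$ by one, so it lowers every cost in (3) by one. A termination or preemption lowers some $\delta_i$, and an arrival only adds choices of $S$. This proves 1.

For 2, a minimizing set $S$ contains an open request. The request $j$ chosen by the rule has no larger value of $\alpha-\delta$, so by (4) we may take $j\in S$. Raising $\delta_j$ then leaves the cost of $S$ unchanged.

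For 3, a set of $z$ closed requests would cost at most $\sum_i\delta_i\le L$.

Finally, suppose that $H_{z+|J|}(t)>L$. The completions at $t$ lower $H_z$ by at least $m(t)$. Adding $J$ to a minimizing set costs $\sum_{i\in J}k_i$. By 1–3, the remaining steps at $t$ do not raise $H_{z+|J|}$. This is (A). ∎

**Theorem 2.** *If the downloading times are i.i.d. exponential, then SEDPT-R is within $1/\mu+\Delta$ of all online policies, preemptive or not. The gap is $1/\mu$ when $d\ge L$.*

*Proof.* Lemmas 1 and 2 give $H_z(T_{z,\pi})\le L$. Appendix B bounds the time still needed. ∎

## V. Non-Exponential Chunk Downloading Time

**Definition 2.** The variable $X$ is *NLU* if $G(\tau+x)\le G(\tau)G(x)$ for all $\tau,x\ge0$. It is *NSU* if the reverse inequality always holds.

### A. NLU Chunk Downloading Time Distributions

The policy with No Redundant assignment (**SEDPT-NR**) is as follows.

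*Follow the SEDPT rule without preemption, and close request $i$ once $k_i$ of its chunks have been started.*

Put $M_L=\mathbb E\max_{l\le L}X_l$ for independent copies $X_l$ of $X$. Markov's inequality and the NLU property give $G(2j/\mu)\le2^{-j}$ for $j=1,2,\dots$, so $M_L=O((1+\ln L)/\mu)$.

**Theorem 3.** *If the downloading times are i.i.d. NLU, then SEDPT-NR is within $M_L$ of the non-resuming online policies, and hence of the non-preemptive ones.*

*Proof.* Under an explicit coupling, Lemma 1 shows that SEDPT-NR has closed $z$ requests by time $T_{z,\pi}$. See Appendix C. ∎

The Work-Conserving Redundant variant (**SEDPT-WCR**) uses the threads that SEDPT-NR leaves idle.

*Close requests as in SEDPT-NR. When no request is open, give free threads redundant chunks of unfinished requests. Preempt all redundant downloads at each arrival.*

We make the bookkeeping explicit. The first $k_i$ downloads of request $i$ start as *essential*, and all others are redundant. When a redundant download completes, one running essential download of that request is relabeled redundant. A closed request thus has exactly $\alpha_i$ essential downloads running.

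**Theorem 4.** *(a) If the downloading times are i.i.d. NLU, then SEDPT-WCR, with this bookkeeping, is within $M_L$ of the non-resuming online policies.*

*(b) No constant gap holds in general against preemptive policies. Let $L=1$, and take the NLU distribution $\mathbb P(X=1)=1/3$, $\mathbb P(X=2)=2/3$. Consider two requests with $(a_1,k_1)=(0,5r)$ and $(a_2,k_2)=(5r,2r)$, and any $n_i\ge k_i$. For all large integers $r$, some preemptive online policy $Q$ satisfies*
$$\overline D_{\text{SEDPT-WCR}}-\overline D_Q\ge\sqrt r/250.$$

*Proof.* See Appendix D. ∎

Part (b) refutes [1, Theorem 6]. It does not depend on the bookkeeping, since one thread never runs a redundant download. By suspending chunks, $Q$ learns the exact remaining size of the first request without wasting any work. It then makes a better choice of which request to finish first.

### B. NSU Chunk Downloading Time Distributions

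**Theorem 5.** *If (i) the downloading times are i.i.d. NSU, (ii) every $k_i$ equals $1$, and (iii) $d\ge L$, then SEDPT-R is delay-optimal among the non-preemptive online policies.*

*Proof.* See Appendix E. ∎

## VI. Conclusions

Six of the seven guarantees of [1] hold at full strength. Five of them reduce to one busy-period estimate and a bound on the last few downloads. The guarantee for NLU times with preemption fails because suspending and resuming downloads can reveal useful information at no cost. We leave open whether another simple policy has a constant gap from the preemptive optimum in that case.

## References

[1] Y. Sun, Z. Zheng, C. E. Koksal, K.-H. Kim, and N. B. Shroff, "Provably delay efficient data retrieving in storage clouds," arXiv:1501.01661, 2015.

[2] Y. Sun, C. E. Koksal, and N. B. Shroff, "On delay-optimal scheduling in queueing systems with replications," arXiv:1603.07322, 2016.

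[3] Y. Sun, C. E. Koksal, and N. B. Shroff, "Near delay-optimal scheduling of batch jobs in multi-server systems," manuscript dated 2017, arXiv:2309.16880.

[4] L. Schrage, "A proof of the optimality of the shortest remaining processing time discipline," *Operations Research*, vol. 16, pp. 687–690, 1968.

[5] D. R. Smith, "A new proof of the optimality of the shortest remaining processing time discipline," *Operations Research*, vol. 26, pp. 197–199, 1978.

[6] S. Chen, Y. Sun, U. C. Kozat, L. Huang, P. Sinha, G. Liang, X. Liu, and N. B. Shroff, "When queueing meets coding: Optimal-latency data retrieving scheme in storage clouds," arXiv:1404.6687, 2014.

[7] G. Koole and R. Righter, "Resource allocation in grid computing," *Journal of Scheduling*, vol. 11, pp. 163–173, 2008.

[8] N. B. Shah, K. Lee, and K. Ramchandran, "When do redundant requests reduce latency?" arXiv:1311.2851, 2013.

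[9] D. V. Lindley, "The theory of queues with a single server," *Proc. Cambridge Philosophical Society*, vol. 48, pp. 277–289, 1952.

[10] W. A. Horn, "Some simple scheduling algorithms," *Naval Research Logistics Quarterly*, vol. 21, pp. 177–185, 1974.

[11] A. Lindermayr, G. Schäfer, J. Schlöter, and L. Stougie, "Online flow time minimization with gradually revealed jobs," arXiv:2602.12716, 2026.

## Appendix A: Proof of Theorem 1

Let $P$ be SERPT-R, let $H_z$ be the sum of the $z$ smallest $\alpha_i$, and put $c=(L-d)^+$. The process $H_z$ never increases, and it reaches zero at $T_{z,P}$.

Call a thread *useful* if it serves a request whose $\alpha_i$ is at most the $z$th smallest value. A completion on a useful thread lowers $H_z$ by one. Suppose that $H_z=u>0$. Then the unfinished members of a minimizing set have at least $u+d-1$ undownloaded chunks. Either all these chunks are in service or, by the priority rule, all threads are useful. Hence

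$$\text{at least }\min(L,\,u+d-1)\text{ threads are useful.}\tag{5}$$

If $u>c$, all $L$ threads are useful. This gives (B), and it gives (A) at completions. At arrivals, (A) follows by adding $J$ to a minimizing set. Lemma 1 now yields $H_z(T_{z,\pi})\le c$.

By (5), the process leaves each level $u\in\{1,\dots,c\}$ at rate at least $(u+d-1)\mu$. Therefore

$$\mathbb E\,(T_{z,P}-T_{z,\pi})^+\le\sum_{u=1}^{c}\frac1{(u+d-1)\mu}=\Delta.\qquad∎$$

## Appendix B: Proof of Theorem 2

Let $P$ be SEDPT-R and $T=T_{z,\pi}$. Lemma 2 and the shared clocks give (A) and (B) with $c=L$, so $H_z(T)\le L$. Let $V$ be the first time $t\ge T$ at which at least $z$ requests are closed. Let $U$ be the event $\{T_{z,P}>V\}$.

*Time until $V$.* Let $Y$ count the completions of $P$ in $(T,V]$. We claim that $Y\le L-\mathbf 1_U$. This is clear if $V=T$. Otherwise, Lemma 2 applies through the step that closes the $z$th request, and after that step $0\le H_z\le L-Y$. On $U$, every set of $z$ requests still has an unfinished member, so $H_z\ge1$. This proves the claim.

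All threads are busy on $[T,V)$, so completions occur there at rate $L\mu$. At most $L$ of them can occur, so $V$ is finite. Optional stopping gives

$$\mathbb E(V-T)=\frac{\mathbb EY}{L\mu}\le\frac1\mu-\frac{\mathbb P(U)}{L\mu}.\tag{6}$$

*Time after $V$.* Fix $z$ requests that are closed at $V$. They receive no further threads. While any of them is unfinished, they hold at least $d$ threads, because all its undownloaded chunks are in service. When they hold $l$ threads, that number drops at rate $l\mu$. Thus

$$\mathbb E\,(T_{z,P}-V)^+\le\mathbb P(U)\sum_{l=d}^{L}\frac1{l\mu}\le\Delta+\frac{\mathbb P(U)}{L\mu}.\tag{7}$$

Adding (6) and (7) proves the theorem. ∎

## Appendix C: Proof of Theorem 3

Let $P$ be SEDPT-NR and let $\pi$ be non-resuming. The NLU property forces $G(0)\in\{0,1\}$. The case $X=0$ is trivial, so assume that $G(0)=1$.

*Step 1: The coupling.* Give each download a *mark* $\xi\in(0,1)$, and let it complete at the first age $x$ with $G(x)\le\xi$. A uniform mark gives the law of $X$. Run $P$ with independent uniform marks.

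Suppose that $\pi$ starts a download on thread $l$ at time $t$. If thread $l$ of $P$ is running a download of age $\tau$ and mark $\xi$ at $t$, give the new download the mark $\xi/G(\tau)$ and call it a *copy*. Otherwise give it a fresh uniform mark. By the NLU property,

$$\xi<G(\tau+x)\ \Longrightarrow\ \xi/G(\tau)<G(x).\tag{8}$$

So a copy cannot complete before its original.

*Step 2: The run of $\pi$ has its correct law.* Since $\pi$ never resumes, its run until the next start is determined by its history, its randomization and the marks of its running downloads. By induction on $j$, it suffices to show that its $j$th mark is uniform given these data just before the $j$th start. This is clear for a fresh mark.

For copies, fix a download $e$ of $P$, identified by its place in the order of starts. Condition on all the independent random inputs except its mark $\xi$. By (8), two values of $\xi$ produce the same pair of runs for as long as $e$ is running under both. Hence the set of $\xi$ for which the $j$th download of $\pi$ copies $e$ is either empty or an interval $(0,G(\tau))$, where $\tau$ is the age of $e$ at that moment.

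On this interval, the history of $\pi$ does not depend on $\xi$. Neither do the marks on its other threads, which are not copies of $e$. Given $\xi<G(\tau)$, the ratio $\xi/G(\tau)$ is uniform. Summing over $e$ completes this step.

*Step 3: Applying Lemma 1.* Take $H_z$ from (3) and $c=L$. Lemma 2 gives (A). If $\max_zH_z>L$ on $[s,t]$, then all threads of $P$ are busy there. A download that $\pi$ starts at $u\ge s$ and completes at $v\le t$ is therefore a copy, and its original completes in $(u,v]$ on the same thread. On each thread these intervals are disjoint. This proves (B), so $H_z(T_{z,\pi})\le L$.

*Step 4: The last downloads.* Let $V$ be the first time at which $P$ has closed at least $z$ requests. At any time in $[a_z,V)$, all threads are busy, no $\alpha_i-\delta_i$ is negative, and fewer than $z$ of these differences are zero. Then (4) gives $H_z>L$. By Step 3, $V\le T_{z,\pi}$.

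The closed requests have all departed once the at most $L$ downloads running at $V$ have completed. Given the history of $P$ alone up to $V$, the residual times of these downloads are independent. Each has a tail $G(\tau+x)/G(\tau)\le G(x)$. Hence

$$\mathbb E\,T_{z,P}\le\mathbb EV+M_L\le\mathbb E\,T_{z,\pi}+M_L.\qquad∎$$

## Appendix D: Proof of Theorem 4

*(a)* Follow Appendix C, but copy only essential downloads. An essential download has run on one thread without interruption since its start, so Step 2 still applies.

While some request is open, no redundant download is running: all were preempted at the latest arrival, and none has been created since. During such a period no $\alpha_i-\delta_i$ is negative, and no download is preempted or terminated. Thus Step 3 and the inequality $V\le T_{z,\pi}$ still hold.

Finally, a closed request needs exactly as many chunks as it has essential downloads, and it gains no new essential ones. It therefore departs no later than the time at which those running at $V$ would all complete. The bound of Step 4 follows.

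*(b)* The variable $X$ has mean $5/3$ and variance $\sigma^2=2/9$. It is NLU because $G=1$ on $[0,1)$ and $G=0$ on $[2,\infty)$. Let $P$ be SEDPT-WCR. Both $P$ and the policy $Q$ below download exactly $7r$ chunks without idling, so $\mathbb E\,T_{2,P}=\mathbb E\,T_{2,Q}$. It remains to compare the first departures.

Policy $Q$ first spends one time unit on each of $5r$ chunks of request 1. At time $5r$, a number $R\sim\mathrm{Bin}(5r,2/3)$ of them are unfinished, and each needs exactly one more unit. Request 2 needs mean time $10r/3=\mathbb ER$. Let $Q$ finish request 1 first if $R\le10r/3$, and request 2 first otherwise.

By the central limit theorem and bounded second moments, $\mathbb E(\mathbb ER-R)^+/(\sigma\sqrt{5r})$ tends to the mean positive part of a standard normal variable, which is $0.3989\ldots$. So for large $r$,

$$\mathbb E\,T_{1,Q}=5r+\mathbb E\min\Big(R,\frac{10r}3\Big)\le\frac{25r}3-0.89\,\sigma\sqrt r.\tag{9}$$

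Under $P$, let $S_j$ be the total duration of the first $j$ chunks of request 1. Let $\nu\le5r$ be the first index with $S_\nu\ge5r$, and put $Z=\frac53\nu-S_\nu$. From time $S_\nu$, policy $P$ first finishes the request that needs fewer chunks. Therefore

$$\mathbb E\,T_{1,P}=\mathbb E\Big[S_\nu+\frac53\min(5r-\nu,\,2r)\Big]\ge\frac{25r}3-\mathbb EZ^+.$$

Wald's identities for the bounded stopping time $\nu$ give $\mathbb EZ=0$ and $\mathbb EZ^2=\sigma^2\,\mathbb E\nu$. Since $S_\nu\le5r+1$, we have $\mathbb E\nu\le3r+1$. Thus, for large $r$,

$$\mathbb EZ^+=\tfrac12\mathbb E|Z|\le\tfrac12\sigma\sqrt{3r+1}\le0.87\,\sigma\sqrt r.$$

Together with (9), this gives $\overline D_P-\overline D_Q\ge0.01\,\sigma\sqrt r\ge\sqrt r/250$. ∎

## Appendix E: Proof of Theorem 5

Let $\pi$ be non-preemptive, and put $s=\max(a_z,T_{z-1,\pi})$ with $T_{0,\pi}=0$. Since every $k_i=1$, the next completion is the $z$th departure, and nothing is terminated before it. Each thread has one candidate for this completion: its running download or, if it is idle, the next one it would start.

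Given the history, the remaining durations of the candidates are independent. By the NSU property, each has tail at least $G$. Idling only adds time, so

$$\mathbb P(T_{z,\pi}-s>x\mid\text{history})\ge G(x)^L.\tag{10}$$

Simultaneous completions do not affect this. When they are examined one at a time, a download of age $\tau>0$ may be known only to satisfy $X\ge\tau$. Letting $\varepsilon\downarrow0$ in $G(\tau+x)\ge G(\tau-\varepsilon)G(x+\varepsilon)$ gives the same tail bound.

Let $P$ be SEDPT-R. The first thread assigned to a request makes its $\alpha_i-\delta_i$ strictly least, and $n_i\ge L$. Hence all $L$ threads start afresh on one request at time $\max(a_z,T_{z-1,P})$, and (10) is an equality for $P$. With $Y$ an independent variable of tail $G^L$, we obtain, in the usual stochastic order,

$$T_{z,\pi}\ge_{\rm st}\max(a_z,T_{z-1,\pi})+Y,\qquad T_{z,P}=_{\rm st}\max(a_z,T_{z-1,P})+Y.$$

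Induction on $z$ gives $T_{z,P}\le_{\rm st}T_{z,\pi}$, and hence (2) with $g=0$. ∎

## Appendix F: The Convention for Infinitely Many Requests

This appendix is not needed for the theorems. It explains why we do not average over the first $N$ arrivals of a single infinite run.

Take exponential times with $L=\mu=1$, and fix a large integer $K$. Let requests with $k=1$ arrive at times $0,2,4,\dots$. For each $t=j!$ with $j\ge3$, add a request with $k=Kt$ at time $t$ and one with $k=(K-2)t$ at time $3t$. Their indices are asymptotic to $t/2$ and $3t/2$, and all earlier large requests have total size $o(t)$. When the small requests have priority, they form a stable queue with mean delay at most a constant $C$ independent of $K$. They leave half of the capacity to the large requests.

Under SERPT-R, the law of large numbers shows that the first large request still needs $(K-1+o(1))t$ chunks at time $3t$. It is overtaken by the second, and its delay is $(4K-4+o(1))t$, with probability tending to one. The $\limsup$ of the arrival-order averages is therefore at least $8K-8$.

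Now keep priority for the small requests, but serve the large ones in order of arrival. By Wald's identity, their mean delays are at most $(2K+o(1))t$ and $(4K+o(1))t$. The $\limsup$ is then at most $4K+C$. For large $K$, SERPT-R is thus not optimal under this criterion, although $d\ge L$.
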